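# On the Lipschitz Threshold for Mode-Dropping Local Minima in Hybrid Divergence Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang and Farnia (2024) proved that gradient descent on the 1-Wasserstein distance finds all modes of a well-separated mixture with high probability, whereas mode-seeking f-divergences can trap it. Their experiments suggest that hybrid divergences, which restrict an f-GAN discriminator to be $L$-Lipschitz, behave like the Wasserstein distance. We determine how far this is true when $n$ centers are fitted to $n$ equally weighted modes $\mu_i\in\mathbb R^m$, $m\ge2$. Let $\Lambda=\min_x\sum_i\min\{L|\mu_i-x|,1\}$. For point-mass modes, $\Lambda\le c$ guarantees a descent path to the optimum from every start. If $\Lambda\ge C^m$, every configuration without three collinear modes has a local minimum that misses a mode. For almost every such configuration, this trap persists for sufficiently narrow components. The exponential dependence on $m$ is necessary. For many uniformly random modes in a ball of radius $R$ in fixed dimension, the critical Lipschitz constant therefore has order $1/(nR)$. Finally, for the Jensen–Shannon hybrid with $C/n\le LR\le c$, we construct mixtures on which randomly initialized gradient descent with small steps misses $\Omega(nLR)$ modes with high probability.

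## 1 INTRODUCTION

A generative adversarial network (GAN) with an optimal discriminator minimizes a divergence between the data and the model. An unconstrained discriminator gives an f-divergence, such as the Jensen–Shannon (JS) divergence. A linear loss with a Lipschitz discriminator gives the Wasserstein distance $W_1$. Many practical GANs combine the nonlinear loss of the former with the Lipschitz constraint of the latter, and so minimize a *hybrid divergence* (Farnia and Tse, 2018).

Li, Zhang and Farnia (2024), abbreviated LZF below, analyzed the two extremes in a model where $n$ centers are fitted to a mixture of $n$ narrow modes. Randomly initialized gradient descent on $W_1$ recovers every mode with high probability, while mode-seeking f-divergences have traps that miss modes. Hybrids escaped such traps in their experiments, and LZF posed the analysis of the local minima of hybrids as an open direction.

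There is good reason to expect the Wasserstein guarantee to extend. On a ball of radius $R$, an $L$-Lipschitz discriminator varies by at most $2LR$. When $LR$ is small, the loss is nearly linear on this range, and the hybrid is nearly a multiple of $W_1$.

We show that small $LR$ is not enough: in fixed dimension, $L$ must also shrink inversely with the number of modes. The reason is that a hybrid tolerates a small mass mismatch at each mode for a quadratic price. A missing mode can borrow a little mass from each of many neighbors, and a spare center can spread its mass in the same way. Both effects have finite range. If the two ranges are disjoint, the missing mode exerts no pull on the spare center.

Our contributions, all in the mixture model of LZF with $m\ge 2$, are:

- A lower bound for all generic mode configurations. With sufficiently narrow components, a mode-dropping local minimum exists once an explicit parameter $\Lambda$ exceeds $C^m$.
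- A converse for point-mass modes. It matches the lower bound up to a factor depending on $m$, and shows that this factor must be exponential.
- Two-cluster mixtures on which randomly initialized gradient descent for the JS hybrid, with small steps, misses $\Omega(nLR)$ modes for $C/n\le LR\le c$.

## 2 RELATED WORK

**Local Minima in Divergence Minimization.** Besides LZF, the closest work is Sun et al. (2020). For point masses and *unconstrained* discriminators, they exhibit $n^n-n!$ bad local minima for a class of losses that includes the JS-divergence. This corresponds to $L=\infty$, whereas our lower bound reaches Lipschitz constants that vanish as $n$ grows. Jin et al. (2016) construct bad local optima of the Gaussian mixture likelihood. Theorem 4 borrows their idea of making a group of modes capture the wrong number of centers. The landscapes of the entropic and sliced transport losses are studied by Mena (2026) and Vauthier et al. (2025).

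**Hybrid Divergences.** Farnia and Tse (2018) introduced the hybrid of an f-divergence and $W_1$. Birrell et al. (2022) developed a general variational theory, and Gu et al. (2022) studied the associated gradient flows. Qin et al. (2020) observed that a small Lipschitz constant makes common GAN losses nearly linear. Zhou et al. (2019), who penalize the Lipschitz constant, show that the gradient of a smooth optimal discriminator points toward real samples. This does not exclude our traps, where a center is drawn toward several modes at once and cannot split. We know of no earlier result that locates the Lipschitz constant at which bad local minima appear.

Our proofs use three classical tools: duality for unbalanced transport (Liero et al., 2018), the forest structure of extreme transport plans, and the majority rule for geometric medians (Witzgall, 1964).

## 3 PRELIMINARIES

### 3.1 Hybrid Divergences and Lipschitz GANs

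Let $J=(\tau,\infty)$ with $-\infty\le\tau<0$. Let $a,b\in C^2(J)$ satisfy $a(0)=b(0)=0$, $a'(0)=-b'(0)=1$, and:

- **Condition I:** $a'>0$, $a''<0$, $b'<0$ and $b''\le0$.
- **Condition II:** $-b'/a'$ maps $J$ onto $(0,\infty)$.

Condition II says that every density ratio has an optimal discriminator value. For $L>0$, define

$$d_L(P,Q)=\sup\big\{\mathbb E_P\,a(T)+\mathbb E_Q\,b(T)\ :\ T:\mathbb R^m\to J\text{ is }L\text{-Lipschitz}\big\}.\tag{1}$$

There are two main examples.

- The **JS hybrid** has $a(t)=\log(2-e^{-t})$, $b(t)=-t$ and $\tau=-\log2$. This is the dual form given by Farnia and Tse (2018) for $\inf_{P'}\{LW_1(Q,P')+d_{\rm JS}(P',P)\}$.
- The **vanilla GAN with a Lipschitz logit** has $a(t)=b(-t)=2\log\frac{2}{1+e^{-t}}$ and $\tau=-\infty$.

Throughout, $c$ and $C$ denote small and large positive constants that depend only on $(a,b)$ and may change between occurrences.

### 3.2 The Mixture Model

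Fix $m,n\ge2$ and distinct modes $\mu_1,\dots,\mu_n\in\mathbb R^m$, with convex hull $K$ and minimum distance $\delta_{\min}$. We write $|\cdot|$ for the Euclidean norm and $B_R$ for the centered ball of radius $R$. For a distribution $p$ supported in $B_r$ and centers $\nu=(\nu_1,\dots,\nu_n)$, put

$$P=\frac1n\sum_ip(\cdot-\mu_i),\qquad Q_\nu=\frac1n\sum_jp(\cdot-\nu_j),\qquad F_p(\nu)=d_L(P,Q_\nu).$$

We write $F_0$ when $p$ is the point mass at the origin, and set $\|\nu\|=\sum_j|\nu_j|$. The global minimum is $0$, attained exactly at the permutations of the modes. We say that $\nu$ *misses* $\mu_k$ if $|\nu_j-\mu_k|\ge\delta_{\min}/2$ for all $j$. A *descent path* is a continuous path along which the loss is nonincreasing.

Our benchmark is Theorem 1 of LZF. Let $m\ge3$, let the modes lie in $B_R$, and initialize the centers i.i.d. uniformly in $B_R$. Then gradient descent on $W_1$, with vanishing, non-summable learning rates at most $nr$, converges to a global minimizer with probability at least $1-C_{m,n}r/\delta_{\min}$.

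## 4 THEORETICAL RESULTS ON LOCAL MINIMA OF HYBRID DIVERGENCES

The relevant parameter is

$$\Lambda=\min_{x\in\mathbb R^m}\sum_{i=1}^n\min\{L|\mu_i-x|,\,1\}.$$

When $L\operatorname{diam}K\le1$, it equals $nL$ times the mean distance of the modes from their geometric median. Our main result needs no special arrangement of the modes.

**Theorem 1.** *Fix $L>0$. Suppose that no three modes are collinear and that $\Lambda\ge C^m$.*

1. *$F_0$ has a local minimizer $\nu^*\in K^n$ that misses a mode.*
2. *For Lebesgue-almost every such $(\mu_1,\dots,\mu_n)$, this minimizer is strict. In that case, for every sufficiently small $\eta>0$ there are $\beta,r_0>0$ such that every $p$ with $r\le r_0$ satisfies*
$$F_p(\nu)\ge F_p(\nu^*)+\beta\qquad\text{whenever }\|\nu-\nu^*\|=\eta.$$
*Hence $F_p$ has a local minimizer that misses a mode, and no descent path leads from $\nu^*$ to a global minimizer.*

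*Proof.* See Appendix A.2. □

For the converse, call the landscape *benign* if $F_0$ has a descent path from every $\nu$ to a global minimizer, and every local minimizer of $F_0$ in $K^n$ is global.

**Theorem 2.** *The landscape is benign under either of the following assumptions:*

1. *$\Lambda\le c$;*
2. *$\operatorname{diam}K\le(1+c)\delta_{\min}$ and $L\delta_{\min}\le c$.*

*Moreover, for a start in $K^n$, the descent path can be chosen so that $F_p$ never rises by more than $CLr$ along it, for every $p$ supported in $B_r$.*

*Proof.* See Appendix A.3. □

Thus the barriers vanish with $r$ below the threshold, while above it there is a barrier whose height is independent of $r$. For the random modes considered by LZF, we obtain the following picture.

**Corollary 3.** *Let the modes be i.i.d. uniform in $B_R$.*

1. *If $nLR\le c$, the landscape is benign.*
2. *If $n\min\{LR,1\}\ge C^m$, both conclusions of Theorem 1 hold with probability at least $1-e^{-cn}$.*
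3. *If $LR\le c$ and $n\le e^{cm}$, the landscape is benign with probability at least $1-Ce^{-cm}$.*

*Furthermore, $C^m$ in Theorem 1 cannot be replaced by $e^{o(m)}$.*

*Proof.* See Appendix A.4. □

For fixed $m$ and large $n$, the transition occurs at $L\asymp1/(nR)$. For a fixed small value of $LR$ and large $m$, it occurs at $n=e^{\Theta(m)}$. The benign regime of few modes in high dimension is consistent with the bimodal image experiments of LZF.

The curvature of the loss is essential to Theorem 1. For the hinge loss $a(t)=b(-t)=\min\{t,1\}$, which violates Condition I, the divergence (1) equals $LW_1$ whenever both distributions lie in a set of diameter at most $2/L$.

## 5 THEORETICAL RESULTS ON RANDOM INITIALIZATION

Bad local minima could be harmless if a random start avoided them. We now show that it need not. To match the scale of $W_1$, we run gradient descent on $F_p/L$:

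$$\nu_j^{(t+1)}=\nu_j^{(t)}-\frac{\alpha^{(t)}}{L}\nabla_{\nu_j}F_p(\nu^{(t)}).\tag{2}$$

Any Clarke subgradient may be used where $F_p$ is not differentiable.

**Theorem 4.** *Assume $b(t)=-t$, as for the JS hybrid. Let $n$ be even and $C/n\le LR\le c$. For every $\epsilon>0$ there is $\rho>0$, depending on $\epsilon,m,n,L,R,a$, with the following property. Suppose that:*

- *half of the modes lie within $\rho/2$ of the origin, and half lie within $\rho/2$ of $(R/2,0,\dots,0)$;*
- *$p$ has a density and $r\le\rho/2$;*
- *$0<\alpha^{(t)}\le n\rho$ for all $t$.*

*If the initial centers are i.i.d. uniform in $B_R$, then with probability at least $1-e^{-n/512}-\epsilon$, every iterate of (2) misses at least $c\,nLR$ modes.*

*Proof.* See Appendix A.5. □

For $m\ge3$ and $r/\delta_{\min}$ small enough, the theorem of LZF applies to the same data and initialization, and its learning rates are allowed in Theorem 4. Gradient descent then succeeds for $W_1$ and fails for the hybrid, both with probability close to one. Any fixed small value of $LR$ loses a constant fraction of the modes as $n\to\infty$.

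## 6 CONCLUSION

In fixed dimension and for generic point-mass modes, a hybrid divergence keeps a benign landscape only up to $\Lambda\asymp1$. Nearly equidistant modes in high dimension tolerate a much larger Lipschitz constant.

Three questions remain open. The widths $r_0$ and $\rho$ in our lower bounds are not explicit. For $r>0$, Theorem 2 bounds the barriers but does not exclude shallow local minima. Finally, we prove failure from a random start only for clustered modes and linear $b$, and do not know whether it also occurs for uniformly random modes.

## A Proofs

### A.1 Preliminary Lemmas

Write $\wedge$ and $\vee$ for minimum and maximum, $\Phi=nF_0$, and $h=a+b$. Concavity gives $a(t)\le t$ and $b(t)\le-t$. The function $h$ is strictly concave with maximum $h(0)=0$, and for some $c_0>0$,

$$|h'(t)|\ge c_0(|t|\wedge1),\qquad -h(t)\ge\tfrac{c_0}2(t^2\wedge|t|)\qquad(t\in J).\tag{3}$$

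By Condition II there is $t_0<0$ with $h'(t_0)=-b'(t_0)$. This point maximizes $b+h$.

If $\tau$ is finite, extend $b$ and $b'$ to $\tau$ by continuity. In computing $\Phi$, we may let $T$ take the value $\tau$ away from the modes, because $(1-\epsilon)T$ is admissible.

A *plan* is a nonnegative $n\times n$ matrix $\pi$, where $\pi_{ij}$ is the mass that center $j$ supplies to mode $i$. Its row and column sums are $\pi_{i\cdot}$ and $\pi_{\cdot j}$. With $a^\circ(s)=\sup_{u\in J}(a(u)-su)$ and $b^\circ(s)=\sup_{v\in J}(b(v)+sv)$, define

$$\mathcal C(\pi,\nu)=L\sum_{i,j}\pi_{ij}|\mu_i-\nu_j|+\sum_ia^\circ(\pi_{i\cdot})+\sum_jb^\circ(\pi_{\cdot j}).$$

**Lemma 5.**

(a) *$\Phi(\nu)=\min_\pi\mathcal C(\pi,\nu)$, and $|nF_p-\Phi|\le CLr(n+\Phi)$.*

(b) *$\Phi$ is continuous, optimal plans are locally bounded, and limits of optimal plans are optimal.*

(c) *If $T$ and $\pi$ are optimal, then $\pi_{i\cdot}=a'(T(\mu_i))$, and $\pi_{\cdot j}=-b'(T(\nu_j))$ whenever $T(\nu_j)>\tau$. Also, $\pi_{ij}>0$ implies $T(\mu_i)-T(\nu_j)=L|\mu_i-\nu_j|$.*

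(d) *Moving $\nu_j$ a distance $\ell$ along the segment to $\mu_i$ lowers $\mathcal C(\pi,\nu)$ by at least $(2\pi_{ij}-\pi_{\cdot j})L\ell$.*

*Proof.* For a nonnegative matrix $d$, let $\Psi(d)$ be the supremum of $\sum a(u_i)+\sum b(v_j)$ over $u,v\in J^n$ with $u_i-v_j\le Ld_{ij}$. This concave program is strictly feasible, and its value is at most $L\sum d_{ii}$. So its Lagrange dual, which minimizes $\mathcal C$ with distances $d$, has the same value and attains it. Since $a^\circ(s)\ge a(t_0)+|t_0|s$ and $b^\circ\ge0$, an optimal plan has total mass at most $C(n+\Psi(d))$.

For $d_{ij}=|\mu_i-\nu_j|$ we have

$$\Psi((d-2r)\vee0)\le nF_p(\nu)\le\Psi(d+2r).$$

For the upper bound, take $u_i=\max_{\mu_i+B_r}T$ and $v_j=\min_{\nu_j+B_r}T$. For the lower bound, take $T(y)=\min_j\{v_j+L((|y-\nu_j|-r)\vee0)\}$. Together with the mass bound, this proves (a).

The mass bound also makes $\Phi$ locally Lipschitz. As $\mathcal C$ is lower semicontinuous, (b) follows. Part (c) is complementary slackness, and (d) is the triangle inequality. □

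**Lemma 6.** *If $P$ and $Q$ are supported in a compact convex set of diameter $\Delta<|\tau|/L$, then (1) is attained by some $T$ with $|T|\le L\Delta$.*

*Proof.* On positive arguments $a'<1\le-b'$, and on negative arguments $a'>1\ge-b'$. If $T$ has no zero on the set, shifting it toward zero therefore improves the objective. So we may assume that $T$ has a zero there, and clip it to $[-L\Delta,L\Delta]$ elsewhere. The Arzelà–Ascoli theorem gives a maximizer. □

### A.2 Proof of Theorem 1

We put a spare center at the place where it is cheapest, and then find a mode that can be vacated without attracting it.

**Step 1: The cost of a spare center.** For $t\le0$ in $J$, define

$$G(x,t)=b(t)+\sum_ih\big((t+L|x-\mu_i|)\wedge0\big),\qquad E(x)=\sup_tG(x,t).$$

The function $G(x,\cdot)$ is concave and $C^1$. Its derivative is negative where all terms of the sum vanish, and strictly decreasing elsewhere. The derivative is nonnegative if $t+L|x-\mu_i|\le t_0$ for some $i$. Hence there is a unique maximizer $t(x)<0$. It can equal $\tau$ only if $\tau$ is finite and $x$ is not a mode.

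Put $u_i=(t(x)+L|x-\mu_i|)\wedge0$ and $s_i=h'(u_i)\ge0$. Optimality gives

$$\sum_is_i\le-b'(t(x))\le1,\tag{4}$$

with equality on the left unless $t(x)=\tau$. Bound $b$ and $h(\cdot\wedge0)$ by their tangents. For any other point $x'$ and modes $\mu'$, this yields

$$E(x';\mu')\le E(x;\mu)+L\sum_is_i\big(|x'-\mu_i'|-|x-\mu_i|\big).\tag{5}$$

So $E$ is Lipschitz in $(x,\mu)$ and does not increase when $x$ is projected onto $K$. Fix a global minimizer $x^*\in K$, and write

$$E^*=E(x^*),\qquad z=-t(x^*),\qquad D_i=|\mu_i-x^*|.$$

From now on, $u_i$ and $s_i$ refer to $x^*$.

**Step 2: Modes near $x^*$ contribute little to $\Lambda$.** We have $E^*\le E(\mu_1)\le b(t_0)+h(t_0)<b(t_0)$. Hence $LD_i<|t_0|$ for some $i$, since otherwise $G(x^*,t_0)=b(t_0)$.

If $z>2|t_0|$, this mode would have $s_i>h'(t_0)=-b'(t_0)\ge-b'(-z)$, contradicting (4). Thus $z\le2|t_0|$. Also, some $s_j$ is positive: this follows from equality in (4) if $-z>\tau$, and from $LD_i<|t_0|<z$ if $-z=\tau$.

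Next, for $0\le y\le\epsilon z$ with $\epsilon\le1/2$, inequalities (3) and (4) give

$$\sum_ih'\big((LD_i-y)\wedge0\big)\le C\sum_i\big((y-LD_i)\vee0\big)\le C\epsilon\sum_i|u_i|\le C\epsilon.$$

On the same range, $-b'(-y)\ge-b'(t_0)>0$. Taking $\epsilon$ to be a small constant and integrating in $y$, we obtain $E^*\ge G(x^*,-\epsilon z)\ge cz$.

Suppose that a ball of radius $E^*/(2L)$ centered at $x$ contains $N\ge2/c_0$ modes. By minimality of $E^*$ and (3),

$$E^*\le E(x)\le\frac{E^*}2+\sup_{q\ge0}\Big\{q-\frac{Nc_0}2(q^2\wedge q)\Big\}\le\frac{E^*}2+\frac1{2c_0N}.$$

So every ball of this radius contains at most $\max\{2/c_0,1/(c_0E^*)\}\le C/z$ modes. At most $C^m$ such balls cover the ball of radius $4z/L$ about $x^*$. Therefore

$$\sum_{i:\,LD_i<4z}LD_i\le C^m.\tag{6}$$

**Step 3: Choosing the missing mode.** Partition the unit sphere into at most $9^m$ sets of diameter at most $1/2$. Group the modes with $LD_i\ge4z$ by their direction from $x^*$. If the constant in the theorem is large enough, (6) shows that some group $I$ satisfies

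$$\sum_{i\in I}(LD_i\wedge1)>1+4/c_0.$$

Let $k\in I$ maximize $D_k$. For $i\in I$, we have $|\mu_k-\mu_i|\le(D_k-D_i)+D_i/2$. Consider the concave function

$$H(u)=a(u)+\sum_{i\ne k}h\big((u-L|\mu_k-\mu_i|)\vee0\big),\qquad u\ge0.$$

At $\bar u=LD_k-z>0$, each $i\in I$ satisfies $\bar u-L|\mu_k-\mu_i|\ge LD_i/2-z\ge LD_i/4$. By (3),

$$H'(\bar u)\le1-\frac{c_0}4\sum_{i\in I\setminus\{k\}}(LD_i\wedge1)<0.$$

Since $H'(0)=1$, the maximum $V$ of $H$ is attained at some $w>0$ with

$$z+w<L|x^*-\mu_k|.\tag{7}$$

**Step 4: The two defects do not interact.** Let $\nu(x)$ have $\nu_k=x$ and $\nu_j=\mu_j$ for $j\ne k$, and set $\nu^*=\nu(x^*)$. Some mode $i\neq k$ has $s_i>0$, so that $D_i<z/L\le D_k/4$. Hence $D_k\ge\frac45\delta_{\min}$, and all configurations near $\nu^*$ miss $\mu_k$.

For $\tau<t'<t(x^*)$ we have $\partial_tG(x^*,t')>0$, and this persists for $x$ near $x^*$. Thus $t(x)$ is lower semicontinuous at $x^*$. By (7), for $x$ near $x^*$, the two terms of

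$$T_x(y)=\big((t(x)+L|y-x|)\wedge0\big)+\big((w-L|y-\mu_k|)\vee0\big)$$

are supported on disjoint closed balls. So $T_x$ is $L$-Lipschitz, and using it in (1) gives

$$\Phi(\nu(x))\ge E(x)+V.\tag{8}$$

Equality holds at $x^*$. Indeed, for any admissible $T$, put $t=T(x^*)\wedge0$ and $u=T(\mu_k)\vee0$. The Lipschitz bound gives

$$h(T(\mu_i))\le h\big((t+LD_i)\wedge0\big)+h\big((u-L|\mu_k-\mu_i|)\vee0\big).$$

Summing over $i\ne k$ bounds $n$ times the objective by $\tilde G(t)+H(u)$, where $\tilde G$ is $G(x^*,\cdot)$ without its $k$-th term. The function $\tilde G$ is concave and agrees with $G(x^*,\cdot)$ near $-z$, so its maximum is $E^*$. Therefore $\Phi(\nu^*)=E^*+V$, and $T=T_{x^*}$ is optimal.

**Step 5: The other centers stay in place.** Let $\pi$ be any optimal plan at $\nu^*$. We claim that, after possibly exchanging two coincident centers,

$$2\pi_{jj}>\pi_{\cdot j}\qquad\text{for all }j\ne k.\tag{9}$$

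By Lemma 5(c), mass travels between distinct points only radially outward inside the ball about $x^*$, or radially inward inside the ball about $\mu_k$. There are four cases.

- *$\mu_j$ is in neither ball.* Then center $j$ supplies only mode $j$.
- *$\mu_j$ is in the ball about $\mu_k$.* As no three modes are collinear, center $j$ can supply only modes $j$ and $k$, and it is the only supplier of mode $j$. Hence $\pi_{jj}=a'(T(\mu_j))>a'(w)\ge\pi_{kj}$.
- *$\mu_j\ne x^*$ is in the ball about $x^*$.* Center $j$ can supply at most one other mode $i$, farther along the same ray. Center $i$ then supplies only mode $i$, so $\pi_{ij}\le a'(u_i)+b'(u_i)=s_i$. Since $s_i<s_j$, inequality (4) gives $2\pi_{ij}<s_i+s_j\le-b'(-z)\le-b'(u_j)=\pi_{\cdot j}$.
- *$\mu_j=x^*$.* Only centers $j$ and $k$ can supply mode $j$. Each has column sum $-b'(-z)$, and together they supply it with $a'(-z)>-b'(-z)$. So one of them sends it more than half of its mass. Label that center $j$.

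This proves (9). By Lemma 5(b) and compactness, there is $\gamma>0$ such that every optimal plan at every $\nu$ near $\nu^*$ satisfies $2\pi_{jj}-\pi_{\cdot j}\ge\gamma$ for $j\ne k$, up to the same exchange. Move each $\nu_j$ with $j\ne k$ to $\mu_j$. Lemma 5(d) and (8) give

$$\Phi(\nu)\ge E(\nu_k)+V+\gamma L\sum_{j\ne k}|\nu_j-\mu_j|\ge\Phi(\nu^*).$$

This proves part 1. It also shows that $\nu^*$ is strict whenever $E$ has finitely many global minimizers.

**Step 6: Strictness and positive width.** By (5), $E^*$ is a Lipschitz function of $\mu$, so it is differentiable almost everywhere. Fix a point of differentiability, and let $x^*$ be any minimizer of $E$ that is not a mode. Taking $x'=x=x^*$ in (5) gives

$$\nabla_{\mu_i}E^*=Ls_i\frac{\mu_i-x^*}{|\mu_i-x^*|}.$$

These gradients determine every $s_i$, and hence every $u_i$. They then determine $z$, through $E^*=b(-z)+\sum h(u_i)$. For an index with $s_i>0$, they determine both the direction of $\mu_i-x^*$ and its length $(u_i+z)/L$. Thus at most one minimizer of $E$ is not a mode, and $\nu^*$ is strict.

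For small $\eta$, the minimum of $\Phi$ on the sphere $\|\nu-\nu^*\|=\eta$ therefore exceeds $\Phi(\nu^*)$. By Lemma 5(a), half of this gap remains for $nF_p$ when $r$ is small. So the minimum of $F_p$ over the enclosed ball is interior, and no descent path from $\nu^*$ leaves that ball. Every point of the ball misses $\mu_k$. □

### A.3 Proof of Theorem 2

Under assumption 1, no term of $\Lambda$ is truncated. So $\Lambda=LS$, where $S=\sum|\mu_i-x_0|\ge\operatorname{diam}K$ for some $x_0\in K$. Under either assumption, $L\operatorname{diam}K$ is therefore small.

**Claim.** *If $\nu\in K^n$ and $\Phi(\nu)>0$, there are points $\nu'\in K^n\setminus\{\nu\}$ arbitrarily close to $\nu$ with $\Phi(\nu')\le\Phi(\nu)-\frac L5\|\nu'-\nu\|$.*

Take $T$ from Lemma 6, and write $u_i=T(\mu_i)$ and $v_j=T(\nu_j)$. By Lemma 5(c), all row and column sums of an optimal plan lie in $[0.9,1.1]$. With these sums fixed, $\mathcal C$ is affine in $\pi$. We can thus choose an optimal $\pi$ that is a vertex of a transportation polytope, so that its support is a forest.

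If some $\pi_{ij}\ge2/3$ has $\nu_j\ne\mu_i$, Lemma 5(d) proves the claim. So assume

$$\pi_{ij}\ge2/3\ \Longrightarrow\ \nu_j=\mu_i.\tag{10}$$

Give mode $i$ the *charge* $1-\pi_{i\cdot}$ and center $j$ the charge $\pi_{\cdot j}-1$. The charges sum to zero. Each charge is zero or has the sign of $T$ at its location, and its size is at most $\kappa|T|$ for a constant $\kappa$ depending only on $(a,b)$.

**The claim under assumption 1.** Let $S'=\sum|\nu_j-x_0|$, and suppose first that $S'\ge4S$. Moving all centers to $x_0$ changes the transport term of $\mathcal C$ from at least $L(0.9S'-1.1S)$ to at most $1.1LS$. The gain is at least $0.35LS'$, and convexity of $\mathcal C(\pi,\cdot)$ gives the claim.

Now suppose that $S'<4S$. Then $\sum|u_i-T(x_0)|+\sum|v_j-T(x_0)|\le5\Lambda$. For at least one of the two signs, all points where $T$ has that sign satisfy $|T|\le|T-T(x_0)|$. Since the charges sum to zero, every subset of them has sum at most $5\kappa\Lambda\le0.1$ in absolute value.

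For a set $U$ of vertices, let $e(U)$ be its number of centers minus its number of modes. The net mass leaving $U$ equals $e(U)$ plus the total charge of $U$, so it is within $0.1$ of $e(U)$. In particular, every tree of the forest has $e=0$.

Delete a mode $i$ from its tree. The values of $e$ on the remaining branches sum to $1$, so some branch has $e\ge1$. The edge from that branch to $i$ carries at least $0.9$, and (10) puts a center at $\mu_i$. This holds for every $i$, which contradicts $\Phi(\nu)>0$.

**The claim under assumption 2.** Write $\delta=\delta_{\min}$, and let $\operatorname{diam}K\le(1+\epsilon)\delta$ with $\epsilon$ a small constant. If every tree is a single edge, (10) gives $\Phi(\nu)=0$. Otherwise, some tree with several edges has at least as many modes as centers. Counting its edges shows that one of its modes, say $i$, is a leaf.

By (10), the supplier $j$ of this mode sits at $\mu_i$. It also supplies another mode $k$, so $a'(u_i)<-b'(u_i)$. Hence $u_i>0$ and $u_k=u_i+L|\mu_k-\mu_i|>L\delta$. It follows that $T\ge-\epsilon L\delta$ on $K$.

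Call a mode or center *low* if $T<0$ there, and call a mode *high* if $T\ge L\delta/2$ there. Let $N$ be the number of low centers. Low modes have row sums above $1$ and are supplied only by low centers, whose column sums are at most $1$. So there are at most $N$ low modes, and the negative charges have total size at most $2N\kappa\epsilon L\delta$. Since mode $k$ has positive charge, $N\ge1$.

Write a low center as a convex combination $\nu_j=\sum\lambda_i\mu_i$. Then

$$\delta^2<|\nu_j-\mu_k|^2=\sum_i\lambda_i|\mu_i-\mu_k|^2-\sum_{i<i'}\lambda_i\lambda_{i'}|\mu_i-\mu_{i'}|^2\le(1+\epsilon)^2\delta^2-\frac{\delta^2}2\big(1-\max_i\lambda_i\big).$$

Thus $\max\lambda_i\ge1-5\epsilon$, and $\nu_j$ is within $6\epsilon\delta$ of some mode $\ell(j)$. Any other mode that it supplies has $T\ge(1-7\epsilon)L\delta$ and is high.

Suppose that a low center $j$ sends at least $2/3$ to $\ell(j)$. By (10), this mode is low, so it has a second supplier $j'$. That supplier is low, has $\ell(j')=\ell(j)$, and sends this mode less than $2/3$. Different such $j$ give different $j'$.

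Hence at least $N/2$ low centers each send more than $0.9-2/3>1/5$ to high modes. There are then at least $N/10$ high modes. Each has charge at least $c'L\delta$, where $c'>0$ depends only on $a$, because $a''(0)<0$. For small $\epsilon$, the positive charges exceed the negative ones in total size, a contradiction. This proves the claim.

**Construction of the path.** The claim excludes non-global local minimizers in $K^n$. Given $\nu\in K^n$ and $\eta>0$, minimize $\Phi+\frac L6\|\cdot-\nu\|$ over the points of $K^n$ within distance $\eta$ of $\nu$. By the claim, a minimizer $\nu'$ has $\Phi(\nu')=0$ or $\|\nu'-\nu\|=\eta$. So $\Phi(\nu')\le(\Phi(\nu)-L\eta/6)\vee0$.

Iterate this step, interpolate linearly with time step $\eta$, and let $\eta\to0$. The Arzelà–Ascoli theorem gives a path $\omega$ in $K^n$ with

$$\Phi(\omega(t))\le\big(\Phi(\omega(s))-L(t-s)/6\big)\vee0\qquad(s\le t).$$

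This descent path reaches a global minimizer in finite time. From a start outside $K^n$, first move each center straight to its projection onto $K$. No distance to a mode increases during this motion, so neither does $\Phi$.

Finally, $\Phi\le n$ on $K^n$. Lemma 5(a) then gives $|F_p-F_0|\le CLr$ on $K^n$, which proves the last assertion. □

### A.4 Proof of Corollary 3

Part 1 follows from Theorem 2, since $\Lambda\le nLR$.

For part 2, form $\lfloor n/2\rfloor$ disjoint pairs of modes. Each pair has distance at least $R/2$ with probability at least $1-2^{-m}\ge3/4$. By Hoeffding's inequality, at least half of the pairs do so with probability at least $1-e^{-cn}$. Every point $x$ is at distance at least $R/4$ from one member of each such pair, so

$$\Lambda\ge cn\min\{LR,1\}.\tag{11}$$

The genericity assumptions of Theorem 1 hold almost surely, and part 2 follows.

For part 3, each mode has norm at least $(1-\epsilon)R$, except with probability $(1-\epsilon)^m$. The directions of two modes have inner product at most $\epsilon$ in absolute value, except with probability $2e^{-m\epsilon^2/2}$. For a small constant $\epsilon$, a union bound gives assumption 2 of Theorem 2.

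For the last assertion, take $LR=c$ and $n=\lfloor e^{cm}\rfloor$. For large $m$, with positive probability, no three modes are collinear, the landscape is benign, and (11) makes $\Lambda$ exponentially large in $m$. □

### A.5 Proof of Theorem 4

Rescale so that $R=1$. Let $o_0=0$, $o_1=(1/2,0,\dots,0)$, and

$$g(y)=|y-o_1|-|y-o_0|\in[-\tfrac12,\tfrac12].$$

We show that too many centers start on the side of $o_0$, as measured by $g$, and that none of them ever changes sides.

**Step 1: The initial split.** For $|\theta|\le1$, let $w$ solve $a'(w)+a'(w+L\theta)=2$, and put $N(\theta)=\frac n2a'(w)$. The function $N$ is continuous and strictly increasing. Moreover,

$$N(\theta)-\frac n2=\frac n4\big(a'(w)-a'(w+L\theta)\big)$$

has the sign of $\theta$ and size between $cnL|\theta|$ and $CnL|\theta|$. In particular, $0.4n\le N\le0.6n$.

The initial values $g_j=g(\nu_j^{(0)})$ have an atomless law. Label the centers so that $g_1>\dots>g_n$, and let $M$ be the largest $j$ with $N(g_j)>j-\frac12$. Then $1\le M<n$, and $N(g_{M+1})<M+\frac12$ almost surely.

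If $y\in B_1$ has first coordinate at most $1/8$, then $g(y)\ge(1/8)/(5/2)=1/20$. This event has probability at least $9/16$, because the coordinate has a symmetric unimodal density on $[-1,1]$. By Hoeffding's inequality, with probability at least $1-e^{-n/512}$, at least $17n/32$ of the $g_j$ are at least $1/20$. On this event, using $C/n\le L\le c$,

$$M\ge\min\{17n/32,\lfloor N(1/20)\rfloor\}\ge n/2+\max\{1,cnL\}.\tag{12}$$

It follows that $N(g_M)>n/2$, so $g_M>0$.

Choose a deterministic $\gamma>0$ so small that, with probability at least $1-\epsilon$,

$$\begin{gathered}g_M-g_{M+1}\ge3\gamma,\qquad|g_M|,|g_{M+1}|\le\tfrac12-2\gamma,\\ N(g_M-\gamma)\ge M-\tfrac12+\gamma,\qquad N(g_{M+1}+\gamma)\le M+\tfrac12-\gamma.\end{gathered}\tag{13}$$

Assume (12) and (13). For $\rho<\gamma/8$ sufficiently small in terms of $\gamma$, we prove that (2) preserves the conditions

$$|\nu_j|\le1\ \text{ for all }j,\qquad g(\nu_j)\ge g_M\ \text{ for }j\le M,\qquad g(\nu_j)\le g_{M+1}\ \text{ for }j>M.\tag{14}$$

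This suffices. Since $g_M>0$, at most $n-M$ centers are ever within $1/4$ of $o_1$. So at least $M-n/2\ge cnL$ of the modes near $o_1$ are missed.

**Step 2: Each center is drawn mostly to its own cluster.** Let $\nu$ satisfy (14), and take $T$ from Lemma 6 applied to $B_2$. For $i=0,1$, let $S_i$ be the part of $\operatorname{supp}P$ within $\rho$ of $o_i$, and set

$$T_i(y)=\max_{x\in S_i}\{T(x)-L|y-x|\}.$$

The function $T_0\vee T_1$ equals $T$ on $\operatorname{supp}P$ and is no larger elsewhere, so we may assume $T=T_0\vee T_1$ on $B_2$. Its values there are $O(L)$ and lie inside $J$. Values outside $B_2$ can be clipped.

Define $u_i$ by $a'(u_i)=2\int_{S_i}a'(T)\,dP$, and let $\theta=(u_1-u_0)/L$. Optimality under constant shifts gives $a'(u_0)+a'(u_1)=2$, so $n\int_{S_0}a'(T)\,dP=N(\theta)$. Since $|T-u_i|\le2L\rho$ on $S_i$,

$$|T_0-T_1-L(g-\theta)|\le6L\rho.\tag{15}$$

Perturb $T$ to $T_0\vee(T_1-\lambda)$, which leaves it unchanged on $S_0$, and let $\lambda\downarrow0$. Optimality of $T$, together with the symmetric perturbation, gives

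$$nQ_\nu(T_1>T_0)\le n-N(\theta),\qquad nQ_\nu(T_0>T_1)\le N(\theta).\tag{16}$$

Let $Z\sim p$. For $j\le M$, let $\beta_j$ be the probability that $T_1>T_0$ at $\nu_j+Z$. If $\beta_j>0$, then (14) and (15) give $\theta\ge g_M-8\rho>g_M-\gamma$. By (13) and (15), we then have $T_1>T_0$ on the entire components of the last $n-M$ centers. Hence (16) gives

$$\beta_j\le M-N(g_M-\gamma)\le\tfrac12-\gamma.$$

Symmetrically, for $j>M$, the probability that $T_0>T_1$ at $\nu_j+Z$ is at most $\frac12-\gamma$.

**Step 3: One iteration.** Suppose that $F_p$ is differentiable at $\nu$. With $T$ fixed, the objective in (1) is a lower bound for $F_p$ that is tight at $\nu$. It is differentiable because $p$ has a density. So (2) moves $\nu_j$ by $\eta v_j$, where

$$\eta=\alpha^{(t)}/n\le\rho,\qquad v_j=L^{-1}\mathbb E\,\nabla T(\nu_j+Z),\qquad|v_j|\le1.$$

At almost every $y\notin\operatorname{supp}P$ with $T(y)=T_i(y)$, the vector $\nabla T(y)/L$ is the unit vector toward a point of $S_i$. If $|\nu_j|\ge0.9$, this makes $\langle v_j,\nu_j\rangle$ negative and bounded away from zero, so the step decreases $|\nu_j|$. Otherwise the step is too short to leave $B_1$.

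Let $j\le M$. If $g(\nu_j)\ge g_M+2\rho$, the step preserves (14), because $g$ is 2-Lipschitz. Otherwise $\nu_j$ lies in the compact set $\{y\in B_1:|g(y)|\le\frac12-\gamma\}$. This set avoids $o_0$ and $o_1$, and on it the unit vectors $e_0,e_1$ toward these two points are uniformly distinct. We have

$$\nabla g=e_0-e_1,\qquad v_j=(1-\beta_j)e_0+\beta_je_1+O(\rho),$$

where the implied constants depend only on $\gamma$. Therefore, for small $\rho$,

$$g(\nu_j+\eta v_j)-g(\nu_j)=\eta\big[(1-2\beta_j)(1-\langle e_0,e_1\rangle)+O(\rho)\big]\ge0.$$

The case $j>M$ is symmetric.

Since $8\rho<\gamma$, the estimates on $v_j$ also hold at all points of differentiability sufficiently near $\nu$. They survive limits and convex combinations, so they hold for every Clarke subgradient. Thus (14) is invariant. □
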